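\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{expm}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cone}{\mathcal{C}^{1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\done}{\hfill$\square$}

\title{\LARGE \bf Exact Limits of Permissible Edge Modifications in a Two-way Competition for Influence in the Friedkin-Johnsen Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

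\begin{document}
\maketitle

\begin{abstract}
We study two partially stubborn agents, a challenger and an incumbent, in a strongly connected network in which some node lies on every cycle. Shrinate, Seshadri and Tripathy assert that the weaker agent can be made the stronger one by edge modifications that delete no edge and keep such a node. We determine the supremum of the influence that these modifications can give the challenger, on every network of this class. It is independent of the edge weights, and it shows that the assertion can fail, but only when the incumbent is the sole node on every cycle. When overtaking is possible among $n$ agents, it takes $(1+o(1))n^2/4$ modifications in the worst case. We then let the incumbent answer each modification, moving a finite total weight that may be arbitrarily small, and express the challenger's long-run influence through a game on a partial order. Deciding whether it exceeds $1/2$ is PSPACE-complete for equally stubborn agents. Under the Exponential Time Hypothesis, with both degrees of stubbornness equal to $0.99$, no polynomial-time algorithm can even tell whether it is at least $0.99$ or at most $0.01$.
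\end{abstract}

\section{INTRODUCTION}

A firm or a party that trails its rival can seldom change how firmly people hold their views, but it can often change whom they hear. The Friedkin-Johnsen (FJ) model \cite{FJ} makes the effect of such an intervention measurable. Each final opinion is a weighted average of the initial opinions of the stubborn agents, and the mean weight given to a stubborn agent is its \textit{influence centrality} \cite{Friedkin}. The trailing agent then wants to know how much influence a change of the network can bring, and whether it is enough to take the lead.

The authors in \cite{SST} study this problem on networks of type $\Cone$, in which some node, called a global communicator, lies on every cycle. They shift weight between edges without deleting any, and require the network to remain of type $\Cone$. They give weight-independent conditions under which one such modification helps a chosen agent. Their principal assertion is that a sequence of modifications can reverse the ranking of the two agents. It is deduced from the existence of an increasing sequence of influence values. That argument does not locate the limit of the sequence, and it assumes that the rival does nothing.

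\textit{Related Literature:}
Influence in the FJ model is an absorption probability of a random walk \cite{Gionis}, and the effect of changing one edge is given by a rank-one update \cite{Bindel}. Comparing two absorption probabilities for all edge weights is coNP-complete on general digraphs \cite{LeRoux}; this bears on a single modification, not on the limit of a sequence. The authors in \cite{Ye} transfer dominance away from the centre of a star in the DeGroot-Friedkin model, and \cite{Biondi} adds edges to control the median FJ opinion. Games have been studied in which stubborn agents choose their own links \cite{Ao} or players apply control inputs \cite{Gentil}. To our knowledge, none of these works treats sequences of modifications under the constraint of \cite{SST}.

Our analysis leads to a scoring game on partial orders. It is an uncoloured variant of the game \textsc{Influence} \cite{Duchene}, in which each player may select only vertices of their own colour. \textsc{Influence} is PSPACE-complete \cite{Oijid}. Since our players may select any vertex, we give a separate reduction. We know of no earlier inapproximability result for either game.

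In this paper, we keep the rules of \cite{SST} and find out exactly what they can achieve. The contributions are the following:
\begin{itemize}
\item We give a closed form for the supremum of the challenger's influence on every network of type $\Cone$. It proves the assertion of \cite{SST} whenever a node other than the incumbent is a global communicator. Otherwise the assertion can fail, already for three agents, and we give the exact criterion.
\item We show that overtaking, when possible, takes $(1+o(1))n^2/4$ modifications in the worst case.
\item We find the challenger's long-run influence against an incumbent who moves second and has a finite weight budget. For equally stubborn agents, deciding whether it exceeds $1/2$ is PSPACE-complete.
\item When the incumbent is the only global communicator, this long-run influence lies in an interval fixed by the degrees of stubbornness. Under the Exponential Time Hypothesis (ETH), no algorithm with running time $n^{o(\log n)}$ can tell values near one end of the interval from values near the other.
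\end{itemize}

Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:problem} states the two problems. Sec.~\ref{sec:topo} develops the topological tools. The main results are in Sec.~\ref{sec:main} and are evaluated on examples in Sec.~\ref{sec:num}. Sec.~\ref{sec:conc} concludes. Theorems are proved in Appendix A and lemmas in Appendix B.

\section{PRELIMINARIES}
\label{sec:prelim}

A network is a strongly connected digraph $\cG=(\cV,\mathcal{E})$ on $n\geq3$ nodes, together with a row-stochastic matrix $W=[w_{ij}]$. Here $w_{ij}>0$ exactly when $(j,i)\in\mathcal{E}$, in which case we say that $i$ listens to $j$. We assume that there are no self-loops; Remark~\ref{rem:loops} shows that this loses nothing.

In a finite partially ordered set (poset) $P$, we write $\up x=\{y:y\succeq x\}$ and $\dn x=\{y:y\preceq x\}$. An up-set is a union of sets $\up x$, and a down-set is a union of sets $\dn x$. We use two standard notions from complexity theory. Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-complete \cite{SM}. ETH \cite{IP} implies that 3-SAT with $\ell$ variables cannot be decided in time $2^{o(\ell)}$.

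\subsection{Friedkin-Johnsen Model}
Opinions evolve by
\begin{align*}
\mathbf{x}(k+1)=(I-\beta)W\mathbf{x}(k)+\beta\mathbf{x}(0).
\end{align*}
The diagonal matrix $\beta$ has two nonzero entries: $\beta_1\in(0,1)$ for the \textit{incumbent} $s_1$ (he) and $\beta_2\in(0,1)$ for the \textit{challenger} $s_2$ (she). These labels imply nothing about the agents' positions.

If $W$ is row-stochastic and every node can be reached from a stubborn agent, then $(I-\beta)W$ has spectral radius less than one \cite{PT}. The opinion of $v$ then converges to $(1-h_v)x_{s_1}(0)+h_vx_{s_2}(0)$, where $\mathbf{h}\in[0,1]^n$ is the unique solution of
\begin{align}
\label{eq:h}
\mathbf{h}=(I-\beta)W\mathbf{h}+\beta_2\mathbf{e}_{s_2}.
\end{align}
At every such $W$, the solution depends continuously on $W$. The influence centrality of the challenger is $c=\frac1n\sum_vh_v$, and that of the incumbent is $1-c$.

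\begin{lemma}
\label{lem:max}
In every network, $h_{s_1}\leq h_v\leq h_{s_2}$ for all $v$, and $h_{s_1}\leq(1-\beta_1)h_{s_2}<h_{s_2}$.
\end{lemma}

\section{PROBLEM FORMULATION}
\label{sec:problem}

\subsection{Permissible modifications}
\begin{definition}[\cite{SST}]
A \textit{global communicator} is a node that lies on every cycle. We denote the set of these nodes by $\cK$, and the network is of \textit{type $\Cone$} if $\cK\neq\emptyset$. For distinct nodes $a,b,d$, a \textit{modification} $(a,b,d)$ of weight $w\in(0,w_{bd})$ subtracts $w$ from $w_{bd}$ and adds it to $w_{ba}$. It is \textit{permissible} if the resulting network is of type $\Cone$.
\end{definition}

No edge is ever deleted, so $\cK$ can only shrink. A modification with $a\in\cK$ or $b\in\cK$ is permissible and keeps that node in $\cK$. The effect of one step follows from the usual rank-one calculation (cf.\ \cite{Bindel}).

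\begin{lemma}
\label{lem:sign}
The change in $c$ caused by $(a,b,d)$ has the sign of $h_a-h_d$. In particular, $c$ does not decrease if $a=s_2$ or $d=s_1$.
\end{lemma}

\textit{If a helpful modification is always available, must the challenger eventually lead?}

\begin{expm}
\label{ex:three}
Take three nodes $s_1,v,s_2$, all edges except $(s_2,v)$, and $\beta_1=\beta_2=1/2$. Then $\cK=\{s_1\}$, and adding the missing edge is not permissible. With $\theta=w_{s_1s_2}\in(0,1)$, eqn.~\eqref{eq:h} gives $h_{s_1}=h_v=\theta/(2+\theta)$ and $h_{s_2}=(1+\theta)/(2+\theta)$. Hence
\begin{align*}
c=\frac{1+3\theta}{3(2+\theta)}<\frac49 .
\end{align*}
The modification $(s_2,s_1,v)$ increases $c$ every time it is applied, yet no permissible sequence reaches $1/2$.
\end{expm}

This network meets the stated hypotheses of \cite[Thm.~3]{SST}. It therefore refutes the reversal claim drawn from that theorem.

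\subsection{Two limits on influence}
\begin{definition}
The \textit{ceiling} $c^{*}$ is the supremum of $c$ over all finite sequences of permissible modifications. The challenger \textit{can overtake} if $c^{*}>1/2$.
\end{definition}

\begin{definition}
\label{def:game}
Fix a budget $\eta\in(0,\infty)$. In each round $t=1,2,\dots$, first the challenger and then the incumbent makes one permissible modification or passes. Both observe the network. The weights of all the incumbent's modifications must sum to at most $\eta$. Let $c(t)$ be the value of $c$ after round $t$. A number $c^{\dagger}$ is the \textit{contested ceiling} if she can force $\liminf c(t)\geq c^{\dagger}$ and he can force $\limsup c(t)\leq c^{\dagger}$.
\end{definition}

The incumbent in Def.~\ref{def:game} is deliberately weak: $\eta$ may be arbitrarily small, while the challenger has no budget constraint.

\begin{remark}
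\label{rem:loops}
Modifications do not alter self-loops. A loop at $i$ can be removed by dividing the other entries of row $i$ by $1-w_{ii}$ and replacing the stubbornness $\sigma$ of $i$ by $\sigma/(1-(1-\sigma)w_{ii})$. This preserves $\mathbf{h}$ and only rescales the weights of modifications. Thus our formulas cover self-loops, which \cite{SST} does not count as cycles.
\end{remark}

\section{KEY TOPOLOGICAL PROPERTIES}
\label{sec:topo}

\subsection{Locked networks and their regions}
\begin{definition}
A network is \textit{locked} if $\cK=\{s_1\}$.
\end{definition}

In a locked network, $\cG-s_1$ is acyclic. Write $x\rightsquigarrow y$ if it contains a path from $x$ to $y$, possibly of length zero; these are the direct paths of \cite{SST}. The nodes fall into three disjoint regions:
\begin{itemize}
\item \textit{upstream}: $\cU=\{s_1\}\cup\{v\neq s_2:v\rightsquigarrow s_2\}$,
\item \textit{downstream}: $\cD=\{v:s_2\rightsquigarrow v\}$, which contains $s_2$,
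\item \textit{free}: the set $\cF$ of remaining nodes, which is a poset under $\rightsquigarrow$.
\end{itemize}
Throughout, we put
\begin{align*}
\gamma=\frac{\beta_2}{\beta_1+\beta_2-\beta_1\beta_2},\qquad
\varphi(u)=\gamma\Big(1-\frac{\beta_1u}{n}\Big).
\end{align*}

\begin{lemma}
\label{lem:locked}
In a locked network, the nodes of $(\cU\setminus\{s_1\})\cup\{s_2\}$ listen only to $\cU$. Moreover,
\begin{align*}
h_v&=h_{s_1}\leq(1-\beta_1)\gamma\qquad(v\in\cU),\\
h_{s_2}&=\beta_2+(1-\beta_2)h_{s_1}\leq\gamma,
\end{align*}
and $c\leq\varphi(|\cU|)$. A permissible modification keeps the network locked and removes no node from $\cU$ or $\cD$.
\end{lemma}

Every poset occurs as a free region. Given a poset $P$ and integers $r,r'\geq0$, let $\cG(P,r,r')$ consist of $s_1$, $s_2$, the elements of $P$, $r$ nodes with an edge to $s_2$, and $r'$ nodes with an edge from $s_2$. Add the edge $(x,y)$ whenever $x\prec y$ in $P$, and join $s_1$ to every other node in both directions. For $n\geq3$ and any weights, this network is locked, with $|\cU|=1+r$ and $\cF=P$.

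\subsection{The claiming game}
\begin{lemma}
\label{lem:moves}
A permissible modification $(a,b,d)$ of a locked network has one of the following effects on the regions and on the order of $\cF$:
\begin{enumerate}
\item[M0.] Nothing changes.
\item[M1.] $a\in\cF$, and $\dn a$ passes from $\cF$ to $\cU$.
\item[M2.] $b\in\cF$, and $\up b$ passes from $\cF$ to $\cD$.
\item[M3.] $a,b\in\cF$ and $b\not\preceq a$. The regions are unchanged, and the relations $x\preceq y$ for $x\in\dn a$, $y\in\up b$ are added.
\end{enumerate}
In M1 and M2 the remaining free nodes keep their order. For each $x\in\cF$, effect M1 with $a=x$ and effect M2 with $b=x$ can be obtained with arbitrarily small weight.
\end{lemma}

This suggests the following \textit{claiming game} on a poset $P$. The players alternately choose a remaining element $x$. The challenger removes $\up x$, the incumbent removes $\dn x$, and each wants to remove as many elements as possible. Let $f(P)$ and $g(P)$ be the incumbent's total under optimal play when she, respectively he, starts. Thus $f(\emptyset)=g(\emptyset)=0$ and
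\begin{align}
\label{eq:fg}
\begin{split}
f(P)&=\min_{x\in P}\,g(P\setminus\up x),\\
g(P)&=\max_{x\in P}\,\big(|\dn x|+f(P\setminus\dn x)\big).
\end{split}
\end{align}
The next lemma is the analogue of \cite[Lemma~11, Cor.~12]{Duchene} and is proved by the same kind of induction.

\begin{lemma}
\label{lem:mono}
We have $f(P)\leq g(P)$. For every up-set $Y$, every down-set $X$ and $e\in\{f,g\}$,
\begin{align*}
e(P\setminus Y)\leq e(P)\leq|X|+e(P\setminus X).
\end{align*}
\end{lemma}

\section{LIMITS OF PERMISSIBLE EDGE MODIFICATIONS}
\label{sec:main}

We begin with a passive incumbent.

\begin{thm}
\label{thm:ceiling}
For every network of type $\Cone$,
\begin{align*}
c^{*}=\begin{cases}
1-\beta_1/n&\text{if it is not locked,}\\
\varphi(|\cU|)&\text{if it is locked.}
\end{cases}
\end{align*}
Moreover, one list of triples $(a,b,d)$, chosen without knowledge of the edge weights, brings $c$ arbitrarily close to $c^{*}$ when suitable fractions of $w_{bd}$ are moved. No step of the list decreases $c$. Its length is at most $n$ in the first case and at most $n^2/4$ in the second.
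\end{thm}

Hence knowing the weights does not raise the ceiling, and neither does accepting temporary losses.

\begin{cor}
\label{cor:overtake}
On a network of type $\Cone$, the challenger can overtake if and only if the network is not locked or
\begin{align}
\label{eq:crit}
\frac1{\beta_1}-\frac1{\beta_2}>\frac{2|\cU|}{n}-1 .
\end{align}
She can overtake on all networks of type $\Cone$ if and only if $1/\beta_1-1/\beta_2\geq1$. If $\beta_1\geq1/2$, no $\beta_2\in(0,1)$ has this property.
\end{cor}

One may read \cite{SST} as tacitly assuming a non-stubborn global communicator. Under that reading, Theorem~\ref{thm:ceiling} supplies a proof of its reversal claim. Locked networks still matter, because a single helpful step can create one.

\begin{expm}
\label{ex:trap}
Let $n\geq5$ and $\beta_1=\beta_2=1/2$. Take the cycle $s_1\to v_1\to\dots\to v_{n-3}\to s_2\to m\to s_1$ and the edge $(s_1,m)$. Then $\cK=\{s_1,m\}$ and $c^{*}=1-1/(2n)$. The modification $(s_2,s_1,m)$ is of the kind recommended in \cite[Cor.~1]{SST}. It increases $c$ for all weights, because $m$ listens to $s_1$ and so $h_m<h_{s_2}$. It also creates a cycle that avoids $m$. The network becomes locked with $|\cU|=n-2$, and the ceiling falls permanently to $(n+2)/(3n)<1/2$.
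\end{expm}

The quadratic length in Theorem~\ref{thm:ceiling} is needed even to pass $1/2$.

\begin{thm}
\label{thm:count}
Whenever the challenger can overtake, at most $\max\{n,n^2/4\}$ permissible modifications suffice. For $\beta_1=\beta_2=1/2$ and every odd $n\geq3$, there is a network of type $\Cone$ on which she can overtake but needs more than $(n-1)(n-2)/4$ permissible modifications.
\end{thm}

In Example~\ref{ex:trap}, the loss is caused by the presence of an edge, however light. \textit{How much can the incumbent gain by adding such edges himself?}

\begin{thm}
\label{thm:game}
For every network of type $\Cone$ and every $\eta\in(0,\infty)$, the contested ceiling exists and equals
\begin{align*}
c^{\dagger}=\begin{cases}
1-\beta_1/n&\text{if it is not locked,}\\
\varphi\big(|\cU|+f(\cF)\big)&\text{if it is locked.}
\end{cases}
\end{align*}
\end{thm}

The outcome depends on neither the edge weights nor the budget. One might therefore hope for a path-based criterion like those of \cite{SST} or like \eqref{eq:crit}. The next result shows that none can be checked in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$.

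\begin{thm}
\label{thm:pspace}
Fix $\beta_1=\beta_2\in(0,1)$. Given a digraph of type $\Cone$ and the nodes $s_1,s_2$, deciding whether $c^{\dagger}>1/2$ is PSPACE-complete.
\end{thm}

We finally turn to estimates. Since $1\leq|\cU|+f(\cF)\leq n-1$, every locked network satisfies
\begin{align}
\label{eq:range}
(1-\beta_1)\gamma<c^{\dagger}\leq c^{*}<\gamma .
\end{align}
These bounds ignore the topology altogether. Yet efficient algorithms cannot improve on them in the worst case.

\begin{thm}
\label{thm:gap}
Fix $\beta_1,\beta_2\in(0,1)$ and $0<\varepsilon<\beta_1\gamma/2$. Among locked networks with $|\cU|=1$, there are arbitrarily large ones with $c^{\dagger}\geq\gamma-\varepsilon$, and arbitrarily large ones with $c^{\dagger}\leq(1-\beta_1)\gamma+\varepsilon$. Under ETH, no algorithm with running time $n^{o(\log n)}$ distinguishes these two cases.
\end{thm}

All these networks have $c^{*}=\gamma(1-\beta_1/n)$. Thus an arbitrarily small budget can reduce the challenger's attainable influence by a factor arbitrarily close to $1-\beta_1$, and by \eqref{eq:range} no finite budget can do more. For $\beta_1=\beta_2=0.99$, the ends of \eqref{eq:range} are $1/101$ and $100/101$, which gives the statement in the abstract.

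\section{NUMERICAL RESULTS}
\label{sec:num}

The table evaluates Theorems~\ref{thm:ceiling} and~\ref{thm:game} exactly for $\beta_1=\beta_2=1/2$. The last three networks have $n=100$.

\begin{center}
\begin{tabular}{lcc}
\hline
Network&$c^{*}$&$c^{\dagger}$\\
\hline
Example~\ref{ex:three}&$4/9$&$4/9$\\
Example~\ref{ex:trap}, before the step&$199/200$&$199/200$\\
Example~\ref{ex:trap}, after the step&$17/50$&$17/50$\\
Two-way star centred at $s_1$&$199/300$&$1/2$\\
\hline
\end{tabular}
\end{center}

In the star, the $98$ free nodes are pairwise incomparable. Each player claims $49$, which cancels the challenger's lead exactly. The monastery network in \cite{SST} has a non-stubborn global communicator, so the reversal observed there agrees with Corollary~\ref{cor:overtake}.

\section{CONCLUSIONS AND FUTURE WORKS}
\label{sec:conc}

Permissible modifications can give the challenger almost all the influence unless the incumbent is the only global communicator. In that case her ceiling is set by the number of upstream nodes. If the incumbent responds, this number is the outcome of a game that is PSPACE-hard to solve and, under ETH, hard to estimate even roughly.

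The obstruction relies on both rules of \cite{SST}. If the network may leave $\Cone$, the first list in the proof of Theorem~\ref{thm:ceiling}, with $m=s_2$, approaches $1-\beta_1/n$. If instead edges may be deleted, a locked network can be unlocked. One takes a sink $z$ of $\cG-s_1$, adds edges to $z$ from all other nodes, and makes $s_1$ listen to $z$ alone, so that $z\in\cK$.

We have not treated an incumbent with an unlimited budget, or more than two stubborn agents. It also remains open whether $c^{\dagger}$ can be approximated within a fixed additive error in time $n^{O(\log n)}$, which would match Theorem~\ref{thm:gap}.

\section*{Appendix A}

\pf{Theorem~\ref{thm:ceiling}}
Every modification used below has $a=s_2$ or $d=s_1$, so none decreases $c$.

\textbf{Networks that are not locked.} Since $h_v\leq1$ and $h_{s_1}\leq1-\beta_1$, we always have $c\leq1-\beta_1/n$. For the converse, choose $m\in\cK\setminus\{s_1\}$. Let $z=s_2$ if $m\neq s_2$, and let $z$ be any non-stubborn node otherwise. Define
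\begin{align}
\label{eq:target}
a(m)=z,\qquad a(b)=m\quad(b\neq m).
\end{align}
If $m\neq s_2$ and $(s_2,m)$ is absent, create it by $(s_2,m,d)$ with weight $w_{md}/2$, for any in-neighbour $d$ of $m$. Then, for each $b$ that listens to $s_1$, apply $(a(b),b,s_1)$ with weight $(1-\epsilon)w_{bs_1}$. These are at most $n$ modifications. Each new edge meets $m$, so all are permissible.

Let $W_0$ be the limit of the resulting matrix as $\epsilon\to0$. In $W_0$ nobody listens to $s_1$, while all edges that do not leave $s_1$ survive. We check that every node $v$ is reachable from $s_2$ in $W_0$. This holds for $m$. For $v\neq m$, take a simple path from $m$ to $v$ in $\cG$. If it uses an edge $(s_1,b)$, then $b\neq m$, and we replace its part up to $b$ by the edge $(m,b)$.

Therefore \eqref{eq:h} has a unique solution at $W_0$. By substitution, it is $h_{s_1}=1-\beta_1$ and $h_v=1$ elsewhere. Continuity gives $c\to1-\beta_1/n$.

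\textbf{Locked networks.} Put $u=|\cU|$. As $\varphi$ is decreasing, Lemma~\ref{lem:locked} gives $c^{*}\leq\varphi(u)$. Let $\cB=\cV\setminus(\cU\cup\{s_2\})$. For every edge $(d,b)$ with $d\in\cU$ and $b\in\cB\cup\{s_1\}$, apply $(s_2,b,d)$ with weight $(1-\epsilon)w_{bd}$. There are at most
\begin{align*}
u(n-u-1)+u-1<n^2/4
\end{align*}
such edges. At all times, every edge starting in $\cB\cup\{s_2\}$ ends in $\cB\cup\{s_1\}$. Hence every cycle through $s_2$ contains $s_1$. As all new edges leave $s_2$, the modifications are permissible.

In the limit $W_0$, the nodes of $\cB\cup\{s_1\}$ listen only to $\cB\cup\{s_2\}$, and the other nodes listen only to $\cU$. Following edges backwards from any node leads to $s_1$, since every cycle contains $s_1$. So \eqref{eq:h} has a unique solution at $W_0$. Because $\gamma=\beta_2+(1-\beta_2)(1-\beta_1)\gamma$, the solution is $(1-\beta_1)\gamma$ on $\cU$ and $\gamma$ elsewhere. Thus $c\to\varphi(u)$. \done

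\pf{Corollary~\ref{cor:overtake}}
We have $1-\beta_1/n>1/2$. The inequality $\varphi(u)>1/2$ is equivalent to $\beta_2-\beta_1+\beta_1\beta_2>2\beta_1\beta_2u/n$, and division by $\beta_1\beta_2$ gives \eqref{eq:crit}. The right side of \eqref{eq:crit} is always less than $1$. It equals $1-2/n$ on $\cG(\emptyset,n-2,0)$, which proves the second claim. If $\beta_1\geq1/2$, the left side is less than $1$. \done

\pf{Theorem~\ref{thm:count}}
The upper bound follows from Theorem~\ref{thm:ceiling}. For the lower bound, let $n=2u+1$. Take $s_2$, a set $\cU_0\ni s_1$ of $u$ nodes and a set $\cB$ of $u$ further nodes. Join $s_1$ to all other nodes in both directions, and add all edges from $\cU_0$ to $\cB\cup\{s_2\}$. Let every node weight its in-neighbours equally. The network is locked with $\cU=\cU_0$, and \eqref{eq:crit} holds.

Consider $t$ permissible modifications, of which $t_b$ have middle node $b$. Afterwards, by Lemmas~\ref{lem:max} and~\ref{lem:locked}, $h_v\leq1/3$ on $\cU_0$ and $h_v\leq2/3$ everywhere. For $b\in\cB$, at least $u-t_b$ of its edges from $\cU_0$ still have weight at least $1/u$. Hence $h_b\leq\frac13+\frac{t_b}{3u}$, and
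\begin{align*}
c\leq\frac13+\frac{1+t/u}{3n}.
\end{align*}
So $c>1/2$ requires $t>u(n/2-1)=(n-1)(n-2)/4$. \done

\pf{Theorem~\ref{thm:game}}

\textbf{Steering the weights.} Suppose that some nodes $b$ have fixed targets $a(b)\neq b$, and that from some round on it is always permissible to add $(a(b),b)$. Then the challenger can force $w_{b,a(b)}\to1$ for all these $b$. She runs cyclically through the fewer than $n^2$ pairs $(b,d)$ with $d\notin\{b,a(b)\}$. In round $t$ she applies $(a(b),b,d)$ with weight $\frac{t}{t+1}w_{bd}$, passing if $w_{bd}=0$. None of her moves increases such a $w_{bd}$. So after a late round $t$, it is at most $1/(t-n^2)$ plus the weight moved by the incumbent in the last $n^2$ rounds. This tends to $0$ because his weights are summable.

\textbf{Networks that are not locked.} The bound $c\leq1-\beta_1/n$ always holds. If $s_1\in\cK$, the challenger first removes $s_1$ from $\cK$, as follows. Take $m\in\cK\setminus\{s_1\}$. If $s_1$ were the only in- and out-neighbour of $m$, the only simple cycle would be $m\to s_1\to m$, contradicting strong connectivity with $n\geq3$. So an edge joins $m$ to some $v\neq s_1$, in one direction. The reverse edge is absent because $s_1\in\cK$. She adds it, which is permissible and creates a cycle avoiding $s_1$.

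From then on, $s_1\notin\cK$. She picks $m\in\cK$ and steers towards the targets \eqref{eq:target}, picking again whenever $m$ leaves $\cK$. This happens fewer than $n$ times. For the final $m$, eqn.~\eqref{eq:h} gives $h_b-h_{s_2}\to0$ for all non-stubborn $b$, since following targets from $b$ leads to $s_2$ in at most two steps, without meeting $s_1$. The target of $s_2$ is non-stubborn, so $h_{s_2}-\beta_2-(1-\beta_2)h_{s_2}\to0$. Thus $h_{s_2}\to1$, $h_{s_1}\to1-\beta_1$ and $c(t)\to1-\beta_1/n$.

\textbf{Locked networks.} Let $\Phi=|\cU|+f(\cF)$ when the challenger is to move, and $\Phi=|\cU|+g(\cF)$ when the incumbent is to move. Let $\Phi_0$ be its initial value. We regard a pass as M0. In case M3, let $\cF'$ be the new poset. Then $\dn a$ is still a down-set and $\up b$ is still an up-set, because $b\not\preceq a$. Deleting either set from $\cF'$ removes all the new relations.

By Lemma~\ref{lem:mono} and \eqref{eq:fg}, no move of the incumbent increases $\Phi$:
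\begin{align*}
\text{M0: }&f(\cF)\leq g(\cF),\\
\text{M1: }&|\dn a|+f(\cF\setminus\dn a)\leq g(\cF),\\
\text{M2: }&f(\cF\setminus\up b)\leq f(\cF)\leq g(\cF),\\
\text{M3: }&f(\cF')\leq|\dn a|+f(\cF\setminus\dn a)\leq g(\cF).
\end{align*}
Likewise, no move of the challenger decreases $\Phi$:
\begin{align*}
\text{M0: }&g(\cF)\geq f(\cF),\\
\text{M1: }&|\dn a|+g(\cF\setminus\dn a)\geq g(\cF)\geq f(\cF),\\
\text{M2: }&g(\cF\setminus\up b)\geq f(\cF),\\
\text{M3: }&g(\cF')\geq g(\cF\setminus\up b)\geq f(\cF).
\end{align*}
While $\cF\neq\emptyset$, Lemma~\ref{lem:moves} lets either player make an optimal move of the claiming game with weight at most $\eta/n$. Such a move keeps $\Phi$ fixed and shrinks $\cF$. If one player always does this, then $\cF$ is empty within $n$ rounds, after which the regions never change.

If the incumbent plays in this way and then passes, the final upstream region has $|\cU|\geq\Phi_0$. Lemma~\ref{lem:locked} gives $c(t)\leq\varphi(\Phi_0)$ from then on.

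If the challenger plays in this way, it has $|\cU|\leq\Phi_0$. She then steers every node of $(\cD\setminus\{s_2\})\cup\{s_1\}$ towards $s_2$, which is always permissible. Thus $h_b-h_{s_2}\to0$ on $\cD$ and $h_{s_1}-(1-\beta_1)h_{s_2}\to0$. With the equalities of Lemma~\ref{lem:locked}, this gives $h_{s_2}\to\gamma$ and $c(t)\to\varphi(|\cU|)\geq\varphi(\Phi_0)$. \done

\pf{Theorem~\ref{thm:pspace}}
For $\beta_1=\beta_2$, Theorem~\ref{thm:game} and the calculation behind \eqref{eq:crit} show that $c^{\dagger}>1/2$ exactly when the network is not locked or
\begin{align}
\label{eq:half}
2\big(|\cU|+f(\cF)\big)<n .
\end{align}
The recursion \eqref{eq:fg} has depth at most $n$, so the problem is in PSPACE.

\textbf{Sizes.} We may give the elements of a poset positive integer sizes and score the total size removed. Indeed, replace an element of size $\omega$ by a chain of $\omega$ elements, each related to the rest of the poset as the original was. The moves of the game with sizes correspond to her choosing the bottom of a chain and his choosing the top of one. By Lemma~\ref{lem:mono}, the optima in \eqref{eq:fg} are attained at a minimal and a maximal element, respectively. By induction, the two games have the same value.

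\textbf{Construction.} Take a quantified formula with variables $z_1,\dots,z_\ell$, quantified in this order, and $q\geq1$ clauses. We may assume that $z_1$ is existential. The poset $P$ has the following elements and no other relations.
\begin{itemize}
\item Each literal $\lambda$ is an element of size $1$. If its variable is universal, a \textit{blocker} $t_\lambda\succ\lambda$ of size $1$ is added. Let $L$ be the number of literals and blockers.
\item Each clause is an element of size $L+1$, above its literals. Put $\Delta=L+q(L+1)$, the total size so far.
\item For $j=1,\dots,T$, where $T=2\ell-1$, there is a \textit{prize} $p_j$ of size $(T+1-j)\Delta$. The prize $p_{2i-1}$ is above both literals of $z_i$. If $z_i$ is universal, $p_{2i-2}$ is below both its blockers.
\end{itemize}
Every relation goes from a literal or an even prize up to a blocker, a clause or an odd prize. So $P$ is a poset, and every move removes at most one prize. Let $\Lambda$ be the total size of the even prizes. We show that the formula is true exactly when $f(P)\leq\Lambda+L$.

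\textbf{Irregular play.} Call move $j\leq T$ \textit{regular} if it removes $p_j$. Suppose move $j$ is the first irregular one, and let the other player choose the largest remaining prize from then on. That player gets $p_j$ in place of $p_{j+1}$, where $p_{T+1}$ is read as having size $0$. At each later turn $j'\leq T$, that player gets at least the size of $p_{j'}$, because fewer than $j'$ prizes are gone. The gain in prizes over regular play is therefore at least $\Delta$. So if the incumbent is irregular first, he can be held to $(\Lambda-\Delta)+\Delta=\Lambda$. If the challenger is irregular first, he can secure $\Lambda+\Delta>\Lambda+L$.

\textbf{Regular play.} At move $2i-2$ the incumbent chooses $p_{2i-2}$ or, if $z_i$ is universal, a blocker $t_\lambda$ of $z_i$, which also removes $\lambda$. At move $2i-1$ the challenger chooses $p_{2i-1}$ or a remaining literal of $z_i$. Earlier regular moves do not touch the literals and blockers of $z_i$. A clause is removed only when she chooses one of its literals.

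If the formula is true, she always chooses a literal and regards it as true. For a universal variable she takes any remaining literal, and for an existential one she follows a winning strategy for the formula. By move $T$ she has all clauses and all odd prizes, so he gets at most $\Lambda+L$.

If the formula is false, he follows a falsifying strategy. For a universal variable he blocks the literal that this strategy makes false. For an existential variable he regards her literal as true, or assigns any value if she chose none. Every literal she chooses is then true in an assignment that falsifies some clause. This clause is still present after move $T$, which is hers. He takes it and gets at least $\Lambda+L+1$.

\textbf{The network.} Expand $P$ into chains. The resulting number $N$ of elements is polynomial in the size of the formula. The network $\cG(P,N,2(\Lambda+L)+1)$ has $|\cU|=N+1$ and $n=2N+2(\Lambda+L)+3$. Hence \eqref{eq:half} holds exactly when $f(P)\leq\Lambda+L$. \done

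\pf{Theorem~\ref{thm:gap}}
In the previous proof, the prizes force the order of play but also dominate the score. We now force the order of play by a sequence of threats, each of which would win almost the whole poset. Grouping variables into blocks to obtain a quasi-polynomial lower bound is a standard device; cf.\ \cite{MV}.

Put $\delta=\varepsilon/2$ and fix an integer $H\geq1$ with $(3/4)^H\leq\delta$. Take a 3-SAT formula with $\ell$ variables and $q=O(\ell^3)$ distinct clauses. Split the variables into $k=\lceil\sqrt\ell\,\rceil$ blocks of at most $k$ variables each.

\textbf{Construction.} Take a complete binary tree of depth $(2k+1)H$. It serves only as an index set. Assign $\mu$ poset elements, called \textit{voters}, to each leaf, where $\mu$ is chosen below. Let $\Omega$ be the set of voters, and let $\Omega_\tau$ be the set of those assigned to leaves in the subtree of the vertex $\tau$.

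For $1\leq j\leq2k+1$, \textit{band $j$} consists of the vertices with depth between $(j-1)H$ and $jH$, inclusive. It is a forest of complete binary trees of height $H$. A \textit{family of rank $j$} has one new poset element for each vertex $\tau$ of band $j$. This element is placed above all of $\Omega_\tau$ if the incumbent owns the family, and below all of $\Omega_\tau$ if the challenger owns it. We use the following disjoint families:
\begin{itemize}
\item $\cA_j$ of rank $j$ for $1\leq j\leq2k-1$, owned by the incumbent for odd $j$ and by the challenger for even $j$;
\item $\cA_C$ of rank $2k$ for each clause $C$, owned by the incumbent;
\item $\cA_{2k+1}$ of rank $2k+1$, owned by the challenger.
\end{itemize}
Finally, we add two kinds of \textit{switches}:
\begin{itemize}
\item For each block $i$ and each assignment $\alpha$ to it, the challenger's switch $x_{i,\alpha}$ lies below all of $\cA_{2i-1}$. It also lies below all of $\cA_C$ whenever $\alpha$ makes a literal of $C$ true.
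\item For each $i<k$, the incumbent's switch $y_i$ lies above all of $\cA_{2i}$.
\end{itemize}
A switch is \textit{attached} to the families just named. When its player chooses it, these families are removed.

Let $P$ be the transitive closure. It has three layers: the challenger's families and switches, the voters, and the incumbent's families and switches. The closure adds only the relations between a challenger's family member and an incumbent's family member that share a voter. The following lemma makes the threats precise.

\begin{lemma}
\label{lem:takeover}
Suppose that both players have so far chosen only their own switches. Let $\cA$ be a family of rank $j$ that is entirely present, and suppose that all families of rank less than $j$ belonging to the opponent of its owner are gone. Assume that either the owner is to move, or the opponent now chooses an element that is not a switch attached to $\cA$. Then the owner can remove at least $(1-\delta)|\Omega|$ voters.
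\end{lemma}

\textbf{Satisfiable formulas.} Let $\alpha_1,\dots,\alpha_k$ form a satisfying assignment. The challenger plays $x_{1,\alpha_1},x_{2,\alpha_2},\dots$ in turn. After her $i$th move, with $i<k$, his families of rank less than $2i$ are gone and $\cA_{2i}$ is entirely present. Unless he answers $y_i$, Lemma~\ref{lem:takeover} applies to $\cA_{2i}$. That answer removes none of her switches, so she can continue. After her $k$th move, all his families are gone. No switch is attached to $\cA_{2k+1}$, so the lemma applies to it. With $Z=|P\setminus\Omega|$, we obtain
\begin{align*}
f(P)\leq\delta|\Omega|+Z .
\end{align*}

\textbf{Unsatisfiable formulas.} The incumbent answers $x_{i,\alpha_i}$ by $y_i$, for $i<k$. Before her $i$th move, her families of rank less than $2i-1$ are then gone and $\cA_{2i-1}$ is entirely present. Unless she plays some $x_{i,\alpha_i}$, the lemma applies to $\cA_{2i-1}$. If she makes $k$ such moves, then $\alpha_1,\dots,\alpha_k$ falsify a clause $C$. Now $\cA_C$ is entirely present, her families of rank less than $2k$ are gone, and he is to move. In every case,
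\begin{align*}
f(P)\geq(1-\delta)|\Omega| .
\end{align*}

\textbf{The network.} The number $Z$ does not depend on $\mu$, and
\begin{align*}
Z\leq k2^k+k+(2k+q)2^{(2k+1)H+1}.
\end{align*}
Put $\mu=\lceil(Z+2)/\delta\rceil$ and take $\cG(P,0,0)$. It is locked, with $|\cU|=1$ and $|\Omega|\leq n\leq(1+\delta)|\Omega|$. The ratio $(1+f(P))/n$ is at most $2\delta$ if the formula is satisfiable. Otherwise it is at least $(1-\delta)/(1+\delta)\geq1-2\delta$. By Theorem~\ref{thm:game}, $c^{\dagger}\geq\gamma-\varepsilon$ in the first case and $c^{\dagger}\leq(1-\beta_1)\gamma+\varepsilon$ in the second. This proves the existence claims.

Since $H$ is fixed, the network has $n=2^{O(\sqrt\ell)}$ nodes and is built in time $2^{O(\sqrt\ell)}$. An algorithm that separates the two cases in time $n^{o(\log n)}$ would decide 3-SAT in time $2^{o(\ell)}$, contrary to ETH. \done

\section*{Appendix B}

\pf{Lemma~\ref{lem:max}}
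Let $M=\max_vh_v\geq\beta_2>0$. By \eqref{eq:h}, $h_{s_1}\leq(1-\beta_1)M<M$. If a non-stubborn node attains $M$, so do all its in-neighbours. Thus, if $h_{s_2}<M$, the maximisers form a nonempty proper set that is closed under taking in-neighbours. This contradicts strong connectivity, so $h_{s_2}=M$. The same argument for $\mathbf{1}-\mathbf{h}$, with the two agents exchanged, shows that $s_1$ attains the minimum. \done

\pf{Lemma~\ref{lem:sign}}
Let $W'$ and $\mathbf{h}'$ belong to the modified network. Subtracting the two instances of \eqref{eq:h} gives
\begin{align*}
\big(I-(I-\beta)W'\big)(\mathbf{h}'-\mathbf{h})=w(h_a-h_d)(I-\beta)\mathbf{e}_b .
\end{align*}
The inverse of the matrix on the left is $\sum_{i\geq0}((I-\beta)W')^i$, which is entrywise at least $I$. This proves the first claim, and Lemma~\ref{lem:max} gives the second. \done

\pf{Lemma~\ref{lem:locked}}
Let $y\neq s_1$ be an in-neighbour of a node of $(\cU\setminus\{s_1\})\cup\{s_2\}$. Then $\cG-s_1$ has a path of positive length from $y$ to $s_2$. By acyclicity $y\neq s_2$, so $y\in\cU$.

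Induction along a topological order of $\cG-s_1$ now gives $h_v=h_{s_1}$ on $\cU$, and then $h_{s_2}=\beta_2+(1-\beta_2)h_{s_1}$. Inserting $h_{s_1}\leq(1-\beta_1)h_{s_2}$ yields $h_{s_2}\leq\gamma$ and $h_{s_1}\leq(1-\beta_1)\gamma$. Since $h_v\leq h_{s_2}$ for all $v$, we get $c\leq\varphi(|\cU|)$. Finally, a permissible modification deletes no edge and leaves $\cK$ a nonempty subset of $\{s_1\}$. \done

\pf{Lemma~\ref{lem:moves}}
If $s_1\in\{a,b\}$, the relation $\rightsquigarrow$ is unchanged. Otherwise, permissibility means that $b\not\rightsquigarrow a$. The relation then gains the pairs $(x,y)$ with $x\rightsquigarrow a$ and $b\rightsquigarrow y$, and no others.

The set $\cU$ can grow only if $b\rightsquigarrow s_2$. In that case $a\notin\cD$, so $\cD$ is unchanged. Nothing is gained if $a\in\cU$, and exactly $\dn a$ is gained if $a\in\cF$. Symmetrically, $\cD$ can grow only if $s_2\rightsquigarrow a$ and $b\in\cF$, and it then gains exactly $\up b$.

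Every node on a direct path between two free nodes is free. So a new relation between nodes that remain free requires $a,b\in\cF$. In that case neither $\cU$ nor $\cD$ grows, and we have M3.

For $x\in\cF$, the modification $(x,s_2,d)$ with any in-neighbour $d$ of $s_2$ is permissible and has effect M1. The modification $(s_2,x,d)$ with any in-neighbour $d$ of $x$ is permissible and has effect M2. In both cases the three nodes are distinct because $x$ is free, and the weight is irrelevant. \done

\pf{Lemma~\ref{lem:mono}}
We prove $f\leq g$ and the inequalities for $Y$ together, by induction on $|P|$. All are trivial for $P=\emptyset$, and the latter are trivial for $Y=P$.

Let $x$ attain the maximum defining $g(P\setminus Y)$. As $Y$ is an up-set, $\dn x$ is disjoint from $Y$. By induction,
\begin{align*}
g(P\setminus Y)&=|\dn x|+f\big((P\setminus\dn x)\setminus Y\big)\\
&\leq|\dn x|+f(P\setminus\dn x)\leq g(P).
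\end{align*}
It follows that $f(P)\leq g(P\setminus\up x)\leq g(P)$ for any $x\in P$.

Now let $x$ attain the minimum defining $f(P)$. We have $f(P\setminus Y)\leq g\big(P\setminus(Y\cup\up x)\big)$. If $x\notin Y$, this follows from \eqref{eq:fg}. If $x\in Y$, it is $f\leq g$ for the smaller poset $P\setminus Y$. By induction, the right side is at most $g(P\setminus\up x)=f(P)$.

Reversing the order exchanges the players, so $f(P)=|P|-g(P^{\mathrm{op}})$ and $g(P)=|P|-f(P^{\mathrm{op}})$. Applying the proved inequalities to the up-set $X$ of $P^{\mathrm{op}}$ gives the remaining ones. \done

\pf{Lemma~\ref{lem:takeover}}
We use a potential in the manner of Erd\H{o}s and Selfridge \cite{ES}. Instances of the coloured game in which one player collects nearly everything appear already in \cite{Duchene}.

Call the vertices of depth $jH$ \textit{cells}. The owner's next move will be a member of $\cA$, and it removes every switch attached to $\cA$. Hence the opponent never chooses such a switch.

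For each move of the opponent, there is a cell $\sigma$ with two properties: all voters removed lie in $\Omega_\sigma$, and all members of $\cA$ removed are indexed by $\sigma$ or its ancestors. We say that the move \textit{spoils} $\sigma$. Indeed:
\begin{itemize}
\item For a voter, take the cell containing it.
\item A member of one of the opponent's own families has rank greater than $j$, since all families of rank $j$ have the same owner. Its index lies in the subtree of one cell, which we take.
\item Choosing a member of $\cA$ removes only that member. Take any cell in the subtree of its index.
\item Any other choice removes no voter and no member of $\cA$, so any cell will do.
\end{itemize}

The owner keeps a list of disjoint complete subtrees of band $j$, each reaching down to the cells. Initially it consists of all $R=2^{(j-1)H}$ trees of the band. On each turn, the owner chooses the member of $\cA$ at the root of a tallest listed tree and strikes that tree from the list. When the opponent spoils a cell of a listed tree of height $r$, the cell is declared \textit{lost}. The tree is then replaced by the subtrees that hang off the path from its root to that cell; their heights are $r-1,\dots,0$. Spoiling a cell outside the listed trees leaves the list unchanged.

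By the two properties above, all voters and all members of $\cA$ belonging to listed trees remain present. So the strategy is legal, and the owner receives all voters of each tree struck off. When the list is empty, each cell has been either lost or collected in full by the owner.

Let $\Psi$ be the number of lost cells plus the sum of $\frac12(3/2)^r$ over the listed trees, where $r$ is the height of the tree. Spoiling a cell in a tree of height $r$ increases $\Psi$ by
\begin{align*}
1+\sum_{i=0}^{r-1}\frac12\Big(\frac32\Big)^i-\frac12\Big(\frac32\Big)^r=\frac12\Big(\frac32\Big)^r .
\end{align*}
The owner's preceding move decreased $\Psi$ by at least this amount, since it took a tallest tree. At most one move of the opponent has no such preceding move. Therefore the number of lost cells is at most
\begin{align*}
\frac{R+1}{2}\Big(\frac32\Big)^H\leq R\,2^H\Big(\frac34\Big)^H\leq\delta R\,2^H .
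\end{align*}
There are $R\,2^H$ cells, each with the same number of voters, and the lemma follows. \done

\begin{thebibliography}{99}
\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol.~15, 1990.
\bibitem{Friedkin} N.~E. Friedkin, ``The problem of social control and coordination of complex systems in sociology: A look at the community cleavage problem,'' \emph{IEEE Control Syst. Mag.}, vol.~35, 2015.
\bibitem{SST} A.~Shrinate, A.~Seshadri, and T.~Tripathy, ``Leveraging network topology in a two-way competition for influence in the Friedkin-Johnsen model,'' arXiv:2504.03397, April 2025.
\bibitem{Gionis} A.~Gionis, E.~Terzi, and P.~Tsaparas, ``Opinion maximization in social networks,'' in \emph{Proc. SIAM Int. Conf. Data Mining}, 2013.
\bibitem{Bindel} D.~Bindel, J.~Kleinberg, and S.~Oren, ``How bad is forming your own opinion?'' \emph{Games Econ. Behav.}, vol.~92, 2015.
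\bibitem{LeRoux} S.~Le~Roux and G.~A. P\'erez, ``The complexity of graph-based reductions for reachability in Markov decision processes,'' in \emph{Proc. FoSSaCS}, 2018, arXiv:1710.07903.
\bibitem{Ye} M.~Ye, J.~Liu, B.~D.~O. Anderson, C.~Yu, and T.~Ba\c{s}ar, ``Modification of social dominance in social networks by selective adjustment of interpersonal weights,'' arXiv:1703.03166, 2017.
\bibitem{Biondi} E.~Biondi, C.~Boldrini, A.~Passarella, and M.~Conti, ``Rewiring the majority: Structural median opinion control in the Friedkin-Johnsen model,'' arXiv:2610.21933, 2026.
\bibitem{Ao} Y.~Ao and Y.~Jia, ``Agents attraction competition in an extended Friedkin-Johnsen social network,'' \emph{IEEE Trans. Control Netw. Syst.}, 2023.
\bibitem{Gentil} G.~Gentil and A.~Bhaya, ``Competitive one-step-ahead control of Friedkin-Johnsen networks: Potential games, stability, and the price of competition,'' arXiv:2608.27623, 2026.
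\bibitem{Duchene} E.~Duch\^ene, S.~Gonzalez, A.~Parreau, E.~R\'emila, and P.~Solal, ``INFLUENCE: a partizan scoring game on graphs,'' arXiv:2005.12818, 2020.
\bibitem{Oijid} E.~Duch\^ene, N.~Oijid, and A.~Parreau, ``Bipartite instances of INFLUENCE,'' \emph{Theoret. Comput. Sci.}, 2024.
\bibitem{SM} L.~J. Stockmeyer and A.~R. Meyer, ``Word problems requiring exponential time,'' in \emph{Proc. STOC}, 1973.
\bibitem{IP} R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.
\bibitem{PT} A.~V. Proskurnikov and R.~Tempo, ``A tutorial on modeling and analysis of dynamic social networks. Part I,'' \emph{Annu. Rev. Control}, vol.~43, 2017.
\bibitem{MV} N.~Megiddo and U.~Vishkin, ``On finding a minimum dominating set in a tournament,'' \emph{Theoret. Comput. Sci.}, vol.~61, 1988.
\bibitem{ES} P.~Erd\H{o}s and J.~L. Selfridge, ``On a combinatorial game,'' \emph{J. Combin. Theory Ser. A}, vol.~14, 1973.
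\end{thebibliography}

\end{document}
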